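# Near-neighbour moments do not determine a convex body

Claude

*Autonomous unpublished manuscript*

Let points be drawn uniformly from a convex body of unit volume in $\mathbb R^m$. We ask whether the moments of the $k$th near-neighbour distance, known for every $k$ and every sample size, determine the body up to congruence. They do not. For each $m\ge2$ there are arbitrarily large finite families of non-congruent smooth bodies, and of polytopes, that share all these moments. For $m\ge5$ there are continuous families. The *joint* laws of the near-neighbour distances of one point, known for every sample size, determine every plane convex body, every polytope, and an open dense set of bodies in each dimension. They fail to determine certain smooth bodies whenever $m\ge4$.

**Keywords: near-neighbour distance distributions; moments; convex bodies; inverse problems**

## 1. Introduction

Let $C$ be a convex body of unit volume in $\mathbb R^m$, $m\ge2$, and let $x_1,\dots,x_M$ be independent uniform points of $C$. Write $d_{M,k}$ for the distance from $x_1$ to its $k$th nearest neighbour among the other points. Extending work of Percus & Martin (1998), Evans *et al.* (2002) proved an asymptotic formula which, for positive integers $\alpha$, gives

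$$
\mathcal E(d_{M,k}^\alpha)\sim V_m^{-\alpha/m}\,\frac{\Gamma(k+\alpha/m)}{\Gamma(k)}\,M^{-\alpha/m}\quad\text{as }M\to\infty,\tag{1.1}
$$

where $V_m$ is the volume of the unit ball. The right-hand side carries no information about $C$. For sufficiently regular bodies the next term reveals the surface area (Liitiäinen *et al.* 2010). It is natural to ask whether the exact values of all the moments reveal the whole shape.

We say that two sampling distributions have the **same moments** if $\mathcal E(d_{M,k}^\alpha)$ agrees for all $M>k\ge1$ and all $\alpha>0$. Equivalently, each $d_{M,k}$ has the same law. They have the **same joint laws** if the vector $(d_{M,1},\dots,d_{M,M-1})$ has the same law for every $M$. When these terms are applied to bodies, the sampling is uniform. A convex body is called *smooth* if its boundary is $C^\infty$ with positive curvature. We prove the following.

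(i) For every $m\ge2$ there are arbitrarily many pairwise non-congruent convex bodies with the same moments. They may be chosen all smooth or all polytopes, and arbitrarily close to a ball (theorem 3.3).

(ii) For $m\ge5$ there are continuous families of such smooth bodies, with any finite number of parameters (theorem 4.3).

(iii) For $m\ge4$ there are two non-congruent smooth bodies with the same joint laws (theorem 4.4).

(iv) The joint laws determine, up to congruence, every plane convex body, every polytope, and an open dense set of convex bodies in each dimension (theorem 5.5).

We do not decide whether the joint laws determine every convex body in $\mathbb R^3$.

The case $M=2$ is classical, since the law of $d_{2,1}$ is equivalent to the chord length distribution. Mallows & Clark (1970) answered a question of Blaschke by finding two convex dodecagons that this law does not separate. Further pairs appear in García-Pelayo (2016), and uniqueness results for generic polygons in Waksman (1985) and O'Hara (2026). These examples match the contributions of *pairs* of points. For general $M$ the moments depend nonlinearly on the measure of a ball, so interactions of every order must be matched. We have not found this problem in the literature.

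From Mallows & Clark we take the idea of altering a symmetric body at selected places. Thom (2025) used the same idea for random plane sections. Our selection rule is modelled on the subsets of cyclic groups with equal triple correlations of Grünbaum & Moore (1995) and Keleti & Kolountzakis (2006). The new step is to place the alterations so that these low-order coincidences control all orders.

The joint laws encode the law of the local distance distribution of Mémoli (2011). Mémoli & Needham (2022) showed that local distance distributions determine a twice differentiable plane curve when they are matched by a twice differentiable measure-preserving map. Result (iv) concerns solid bodies and assumes no such map. For *finite* sets in $\mathbb R^3$, lists of neighbour distances are known to be insufficient (Pozdnyakov & Ceriotti 2022).

Throughout, $\mu$ is Lebesgue measure and $B_x(r)$ is the closed ball of radius $r$ about $x$. The members of each family that we construct have a common volume, which a final dilation makes equal to one.

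## 2. The measure of a ball about a sample point

Let $\Phi$ be a compactly supported sampling distribution with a density, and let $X$ have distribution $\Phi$. Put

$$
\omega_x(r)=\Phi(B_x(r)),\qquad p_j(x)=\int|x-y|^{2j}\,\mathrm d\Phi(y).\tag{2.1}
$$

**Lemma 2.1.**

(i) *The laws of $\omega_X(r)$, for each $r$ separately, determine all the moments.*

(ii) *The laws of the vectors $(\omega_X(r_1),\dots,\omega_X(r_l))$ determine the joint laws.*

(iii) *The joint laws determine the law of the sequence $(p_j(X))_{j\ge1}$.*

*Proof.* Given $x_1$, the number of other points in $B_{x_1}(r)$ is binomial with parameters $M-1$ and $\omega_{x_1}(r)$. The event $d_{M,k}\le r$ says that this number is at least $k$. This proves (i).

The vector $(|x_1-x_i|)_{2\le i\le M}$ is exchangeable, and its increasing rearrangement is $(d_{M,1},\dots,d_{M,M-1})$. Hence each of these vectors determines the law of the other. Conditioning on $x_1$ gives

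$$
\boldsymbol P(|x_1-x_i|\le r_i,\ 2\le i\le M)=\mathcal E\prod_{i=2}^M\omega_X(r_i),\qquad
\mathcal E\prod_{i=2}^M|x_1-x_i|^{2j_i}=\mathcal E\prod_{i=2}^Mp_{j_i}(X).
$$

The first identity proves (ii). The second proves (iii), because the law of a bounded random vector is determined by its mixed moments. ■

For a bounded measurable function $f$ of compact support, define

$$
\Lambda f(x,r)=\Bigl(f(x),\ \int_{B_x(r)}f\,\mathrm d\mu\Bigr).\tag{2.2}
$$

The operation $\Lambda$ is linear and commutes with isometries. We write $\Lambda_C$ for $\Lambda\mathbf 1_C$.

Suppose that several bodies of equal volume lie in a bounded set $\Omega$. By lemma 2.1 they have the same moments if, for each $r$, the functions $\Lambda_C(\cdot,r)$ have the same distribution under Lebesgue measure on $\Omega$. They have the same joint laws if this holds jointly for every finite list of radii.

Call a point $y$ **$\delta$-visible** from $(x,r)$ if

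$$
|x-y|\le\delta\quad\text{or}\quad\bigl||x-y|-r\bigr|\le\delta .
$$

**Lemma 2.2.** *Suppose that $f$ vanishes outside $B_y(\delta)$ and that $\int f\,\mathrm d\mu=0$. If $y$ is not $\delta$-visible from $(x,r)$, then $\Lambda f(x,r)=0$.*

*Proof.* The ball $B_y(\delta)$ does not contain $x$, and it is either contained in $B_x(r)$ or disjoint from it. ■

We shall alter smooth bodies as follows. Let $C_0$ be smooth, with the origin in its interior and radial function $\varrho$. For a $C^\infty$ function $\psi$ on the unit sphere, let $C_0[\psi]$ have radial function $(\varrho^m+\psi)^{1/m}$. If $\psi$ is small in $C^2$, this is again a smooth convex body. If $\int\psi=0$, it has the same volume as $C_0$. If $\psi$ is a sum of functions $\psi_j$ with disjoint supports, then

$$
\mathbf 1_{C_0[\psi]}=\mathbf 1_{C_0}+\sum_j\bigl(\mathbf 1_{C_0[\psi_j]}-\mathbf 1_{C_0}\bigr).\tag{2.3}
$$

## 3. Bodies with the same moments

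### (a) The sites

Fix a positive integer $N$ and put $n=6N$. Identify the plane $\Pi$ of the first two coordinates with $\mathbb C$. Let $R$ rotate $\Pi$ through $2\pi/n$ and fix $\Pi^\perp$. For small $\eta>0$, the radial function

$$
\varrho(u)=1+\eta\operatorname{Re}\,(u_1+\mathrm iu_2)^n
$$

defines an $R$-invariant smooth convex body $C_0$. It lies in $\Omega=B_0(1+\eta)$ and meets $\partial\Omega$ exactly in the vertex set $V$ of a regular $n$-gon in $\Pi$.

We mark two kinds of **sites** on $\partial C_0\cap\Pi$:

$$
a_j=(1+\tfrac12\eta)\,\mathrm e^{\mathrm i(2\pi j+\pi/3)/n},\qquad
b_j=(1-\tfrac12\eta)\,\mathrm e^{\mathrm i(2\pi j+2\pi/3)/n}\qquad(j\in\mathbb Z_n).\tag{3.1}
$$

**Lemma 3.1.** *For all sufficiently small $\delta>0$ and every $(x,r)$ with $x\in\Omega$, either at most one $a$-site or at most one $b$-site is $\delta$-visible from $(x,r)$.*

*Proof.* Suppose not, and let $\delta\to0$ along a sequence of counterexamples. The radii stay bounded, since at most one site can be within $\delta$ of $x$. By compactness we obtain $x$, $r$ and four distinct sites $a_i,a_j,b_k,b_l$, each of which equals $x$ or is at distance $r$ from $x$.

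Let $\mathcal A$ be the union of the lines in $\Pi$ through the origin at angles $(\pi t+\pi/3)/n$, $t\in\mathbb Z$. It contains every $a$-site, and also the perpendicular bisector in $\Pi$ of any two $a$-sites. Now $x$ is either one of $a_i,a_j$ or equidistant from them. In both cases its orthogonal projection $\bar x$ on $\Pi$ lies in $\mathcal A$.

In the same way $\bar x$ lies in the union $\mathcal B$ of the lines at angles $(\pi t+2\pi/3)/n$. Since $\mathcal A\cap\mathcal B=\{0\}$, we have $\bar x=0$. Thus $x$ is not a site, and

$$
|x|^2+|a_i|^2=r^2=|x|^2+|b_k|^2 .
$$

This contradicts $|a_i|\ne|b_k|$. ■

Fix such a $\delta$, small enough that the balls $B_y(\delta)$ about the sites are disjoint and lie in the interior of $\Omega$.

### (b) The alterations

**Lemma 3.2.** *There are convex bodies $C(I,J)$, indexed by $I,J\subset\mathbb Z_n$, with the properties below. They can be taken all smooth or all polytopes, and arbitrarily close to $C_0$.*

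**A.1** *There are functions $f_y$, vanishing outside $B_y(\delta)$ and of integral zero, such that*

$$
\mathbf 1_{C(I,J)}=\mathbf 1_{C(\emptyset,\emptyset)}+\sum_{j\in I}f_{a_j}+\sum_{j\in J}f_{b_j}.
$$

**A.2** $R\,C(I,J)=C(I+1,J+1)$.

**A.3** *The section $C(I,J)\cap\Pi$ determines $I$ and $J$.*

**A.4** *$C(I,J)$ lies in $\Omega$ and meets $\partial\Omega$ exactly in $V$.*

*Proof.* For the smooth case, choose $\psi_y$ for $y=a_0,b_0$ with integral zero, supported in a small cap about $y/|y|$, and non-zero at $y/|y|$. Transport these functions to the other sites by $R$. Put

$$
C(I,J)=C_0\Bigl[\tau\sum_{j\in I}\psi_{a_j}+\tau\sum_{j\in J}\psi_{b_j}\Bigr].
$$

For small caps and small $\tau>0$, the four properties follow from (2.3) and the construction.

For polytopes, let $P$ be the convex hull of a sufficiently dense finite $R$-invariant subset of $\partial C_0$ that contains $V$ and the sites. Each site $y$ is a vertex of $P$, because $C_0$ is strictly convex. For $y=a_0,b_0$, choose vectors $\nu_0,\nu_1$ in the interior of the normal cone of $P$ at $y$ whose projections on $\Pi$ are linearly independent. The caps

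$$
\{x\in P:\nu_i\cdot(y-x)<t_i\}\qquad(i=0,1)
$$

shrink to $y$ as $t_i\downarrow0$, and their volumes are positive and continuous in $t_i$. We can therefore choose small $t_0,t_1$ so that both caps lie in $B_y(\delta)$ and have equal volumes. Transport the caps to the other sites by $R$.

Form $C(I,J)$ from $P$ by removing cap 1 at the sites $a_j$ $(j\in I)$ and $b_j$ $(j\in J)$, and cap 0 at all other sites. Properties **A.1**, **A.2** and **A.4** are immediate. The two possible cuts at a site cross the polygon $P\cap\Pi$ along non-parallel chords, which gives **A.3**. ■

### (c) Main theorem

**Theorem 3.3.** *Let $m\ge2$. There are arbitrarily large finite families of pairwise non-congruent convex bodies of unit volume in $\mathbb R^m$ such that, under uniform sampling, $\mathcal E(d_{M,k}^\alpha)$ is the same throughout the family for all $M>k\ge1$ and all $\alpha>0$. The bodies can be taken all smooth or all polytopes, and arbitrarily close to a ball in the Hausdorff metric.*

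*Proof.* In $\mathbb Z_n=\mathbb Z_{6N}$ let

$$
I=\{j:\ j\bmod 2N\in\{0,\dots,N-1\}\},\qquad J=\{j:\ j\bmod 3N\in\{0,\dots,N-1\}\}.
$$

Then $I+t=I$ exactly when $2N\mid t$, and $J+t=J$ exactly when $3N\mid t$. Moreover, for every $j$,

$$
\begin{gathered}
\text{exactly one of }\ j,\ j+2N,\ j+4N\ \text{ lies in }J,\\
\text{exactly one of }\ j,\ j+3N\ \text{ lies in }I.
\end{gathered}\tag{3.2}
$$

Put $C_s=C(I,J+s)$ for $0\le s<N$. By **A.1** these bodies have equal volumes.

Fix $r$ and a bounded Borel function $F$ on $\mathbb R^2$. For $x\in\Omega$ write $G_x(I',J')=F(\Lambda_{C(I',J')}(x,r))$. By **A.2** and the rotation invariance of $\Omega$,

$$
\int_\Omega F(\Lambda_{C_s}(x,r))\,\mathrm dx=\frac1n\int_\Omega\ \sum_{t\in\mathbb Z_n}G_x(I+t,J+s+t)\,\mathrm dx.\tag{3.3}
$$

We show that the sum is independent of $s$ for each $x$. By **A.1** and lemma 2.2, $G_x(I',J')$ depends only on which of the *visible* sites are selected by $I'$ and $J'$. Lemma 3.1 leaves two cases.

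**Case 1: at most one $b$-site is visible.** There are then an index $j$ and functions $G_0,G_1$ such that $G_x(I',J')=G_1(I')$ if $j\in J'$, and $G_x(I',J')=G_0(I')$ otherwise. Divide $\mathbb Z_n$ into triples $\{t,t+2N,t+4N\}$. On each triple the set $I+t$ is constant, and by (3.2) the condition $j\in J+s+t$ holds exactly once. The sum in (3.3) therefore equals

$$
\sum_{t\in\mathbb Z_n}\bigl(\tfrac13G_1(I+t)+\tfrac23G_0(I+t)\bigr).
$$

**Case 2: at most one $a$-site is visible.** Now $G_x(I',J')$ equals $G_1(J')$ or $G_0(J')$, for suitable new functions, according as one fixed index does or does not lie in $I'$. Rewrite the sum as $\sum_tG_x(I-s+t,J+t)$ and divide $\mathbb Z_n$ into pairs $\{t,t+3N\}$. On each pair $J+t$ is constant, so by (3.2) the sum equals

$$
\sum_{t\in\mathbb Z_n}\bigl(\tfrac12G_1(J+t)+\tfrac12G_0(J+t)\bigr).
$$

Neither expression involves $s$. Hence all the $C_s$ have the same moments.

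It remains to count congruence classes. Suppose that an isometry $g$ maps $C_s$ onto $C_{s'}$. By **A.4**, $\Omega$ is the smallest ball containing either body, and $V$ is the set of contact points. So $g$ preserves $V$, and acts on $\Pi$ as a rotation $R^t$ or as a reflection.

If it acts as $R^t$, then **A.2** and **A.3** give $I+t=I$ and $J+s+t=J+s'$. Thus $2N\mid t$ and $3N\mid s+t-s'$, which forces $s=s'$. Congruences between distinct members therefore act on $\Pi$ as reflections. Two reflections compose to a rotation, so no congruence class contains three members.

There are thus at least $N/2$ classes. Both $N$ and the smallness of $\eta$ are at our disposal, and the theorem follows. ■

## 4. Ripples on an ellipsoid

In higher dimensions a torus can replace the cyclic group. Comparing two objects through a torus action is familiar from the construction of isospectral metrics (Gordon 2001).

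Let $m\ge4$. Write $x=(z_1,z_2,w)\in\mathbb C^2\times\mathbb R^{m-4}$, and put $t_i=\arg z_i$ and $x^\circ=(|z_1|,|z_2|,w)$. The torus acts by translating $(t_1,t_2)$. Let $C_0$ now be an ellipsoid

$$
\frac{|z_1|^2}{c_1^2}+\frac{|z_2|^2}{c_2^2}+\sum_{i=1}^{m-4}\frac{w_i^2}{c_{i+2}^2}\le1
$$

with distinct $c_i>0$. Its symmetries preserve $|z_1|$ and $|z_2|$, and have the form

$$
t_i\mapsto\kappa_it_i+\gamma_i\quad(\kappa_i=\pm1),\qquad w_i\mapsto\pm w_i.\tag{4.1}
$$

Take $y\in\partial C_0$ with $z_1z_2\neq0$. Let $\beta$ be a torus-invariant $C^\infty$ function on the unit sphere that is positive at $y/|y|$ and supported in a thin neighbourhood of its orbit, away from $z_1z_2=0$. A **ripple** at $y$ is a function

$$
\psi_{q,s}=\tau\beta\cos(t_1+qt_2-s)\qquad(q\in\mathbb Z,\ s\in\mathbb R),
$$

where $\tau>0$ is small. Put $f_{q,s}=\mathbf 1_{C_0[\psi_{q,s}]}-\mathbf 1_{C_0}$. This function has integral zero.

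**Lemma 4.1.** *For $z_1z_2\ne0$,*

$$
\Lambda f_{q,s}(x,r)=H(x^\circ,r,\ t_1+qt_2-s),\tag{4.2}
$$

*where $H$ is $2\pi$-periodic in its last argument, is independent of $s$, and is the same for $q$ and $-q$. If $q\ne q'$ and $(t_1,t_2)$ is uniform on the torus, then so is $(t_1+qt_2-s,\ t_1+q't_2-s')$.*

*Proof.* Rotating $x$ to $x^\circ$ gives $\Lambda f_{q,s}(x,r)=\Lambda f_{q,\,s-t_1-qt_2}(x^\circ,r)$, which is (4.2). Conjugation of $z_2$ fixes $x^\circ$ and interchanges $f_{q,s}$ and $f_{-q,s}$, so $H$ is the same for $\pm q$. Finally, an integer matrix with non-zero determinant defines a surjective endomorphism of the torus, and this preserves Haar measure. ■

**Lemma 4.2.** *Let $\psi$ and $\psi'$ be sums of ripples at finitely many given points, with sufficiently thin supports and sufficiently small $\tau$. Any isometry $g$ from $C_0[\psi]$ onto $C_0[\psi']$ has the form (4.1) and satisfies $\psi'\circ g=\psi$.*

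*Proof.* A torus orbit has dimension $2<m-1$. We may therefore assume that the open part of each boundary lying over the complement of the supports carries more than half of its area. The image under $g$ of the first such part then meets the second. Hence the ellipsoidal surfaces $g\,\partial C_0$ and $\partial C_0$ share a non-empty open piece, and by analyticity they coincide. So $g$ is a symmetry of $C_0$, and comparing radial functions gives $\psi'\circ g=\psi$. ■

### (a) Continuous families

**Theorem 4.3.** *Let $m\ge5$ and $N\ge1$. There is a continuous family $C_s$, $s\in[0,\pi]^N$, of pairwise non-congruent smooth convex bodies of unit volume in $\mathbb R^m$ with the same moments.*

*Proof.* Let $e$ be the last coordinate vector, and put $h_j=2^{-j}$ for $1\le j\le N+2$. Let $\Omega$ be the closed $\delta$-neighbourhood of the segment $[-e,e]$.

For small $\delta$, at most two of the points $h_je$ are $\delta$-visible from any $(x,r)$ with $x\in\Omega$. Otherwise, letting $\delta\to0$, we would find three distinct heights $h_j$ of the form $h-r$, $h$, $h+r$. But no three of the $h_j$ are in arithmetic progression.

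Fix such a $\delta<1$. Let $C_0$ have last semi-axis $1$ and all other semi-axes less than $\delta/2$. Choose $y_j\in\partial C_0$ with $z_1z_2\neq0$ and $w=(0,\dots,0,h_j)$. Using ripples at these points with disjoint supports, put

$$
C_s=C_0\Bigl[\tau\sum_{j=1}^{N+2}\beta_j\cos(t_1+jt_2-s_j)\Bigr],
$$

where $s_1=s_2=0$ and $s=(s_3,\dots,s_{N+2})$. For thin supports and small $\tau$, all these bodies lie in $\Omega$, and the $j$th ripple alters $C_0$ only inside $B_{h_je}(\delta)$.

Fix $r$ and a torus orbit in $\Omega$ on which $z_1z_2\ne0$. The points $h_je$ are fixed by the torus, so the same ones are visible from every point of the orbit. By (2.3), lemma 2.2 and (4.2), the restriction of $\Lambda_{C_s}(\cdot,r)$ to the orbit is a fixed function of at most two of the angles $t_1+jt_2-s_j$. By lemma 4.1 its distribution does not depend on $s$. Integrating over the orbits shows that the $C_s$ have the same moments.

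Suppose that $gC_s=C_{s'}$, and apply lemma 4.2. All the ripples lie at positive heights, so $g$ does not reverse $e$. It therefore preserves the orbit of each $y_j$, and on that orbit

$$
\cos(\kappa_1t_1+j\kappa_2t_2+\gamma_1+j\gamma_2-s_j')=\cos(t_1+jt_2-s_j).
$$

It follows that $\kappa_1=\kappa_2=\kappa$ and $\gamma_1+j\gamma_2-s_j'\equiv-\kappa s_j\pmod{2\pi}$. The cases $j=1,2$ give $\gamma_1\equiv\gamma_2\equiv0$. Hence $s_j'\equiv\kappa s_j$ for all $j$, and since both lie in $[0,\pi]$ they are equal. ■

### (b) Bodies with the same joint laws

**Theorem 4.4.** *For every $m\ge4$ there are two non-congruent smooth convex bodies of unit volume in $\mathbb R^m$, arbitrarily close to a ball, with the same joint laws.*

*Proof.* Take $C_0$ close to a ball. Choose $y_1,y_2\in\partial C_0$ on different torus orbits, both with $w=0$ and $z_1z_2\ne0$. Using ripples at these points with disjoint supports, put

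$$
C^\pm=C_0\bigl[\tau\beta_1\cos(t_1+t_2)+\tau\beta_2\cos(t_1\pm2t_2)\bigr].
$$

By (2.3) and lemma 4.1, for all $r$ at once,

$$
\Lambda_{C^\pm}(x,r)=\Lambda_{C_0}(x^\circ,r)+H_1(x^\circ,r,t_1+t_2)+H_2(x^\circ,r,t_1\pm2t_2),
$$

with the same $H_1$ and $H_2$ for both signs. On each orbit the pair $(t_1+t_2,\ t_1\pm2t_2)$ is uniform for either sign. So for every finite list of radii, the values of $\Lambda_{C^+}$ and of $\Lambda_{C^-}$ have the same joint distribution on each orbit. Integration over the orbits shows that the joint laws agree.

By lemma 4.2, a congruence from $C^+$ to $C^-$ would have the form (4.1), and would preserve the orbits of $y_1$ and $y_2$. The first ripple would force $\kappa_1=\kappa_2$, and the second would force $\kappa_1=-\kappa_2$. Hence there is none. ■

## 5. Recovering a body from the joint laws

In this section $\Phi$ has a density $\phi$ that is continuous and positive on the convex body $C$ and zero elsewhere. We call $\Phi$ **determined** if every compactly supported distribution $\Phi'$ that has a density and the same joint laws is the image of $\Phi$ under an isometry. Primes will mark objects belonging to such a $\Phi'$.

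Translate both distributions to have mean zero. Then $p_1(x)=|x|^2+\sigma$, where $2\sigma=\mathcal E\,p_1(X)$. Lemma 2.1(iii) therefore gives $p_1'=p_1$.

The same lemma shows that the sequences $(p_j(X))$ and $(p_j'(X'))$ have the same support in $\mathbb R^{\mathbb N}$. These supports are the continuous images of the compact sets $C$ and $K'=\operatorname{supp}\Phi'$. Thus

$$
\{(p_j(x))_{j\ge1}:x\in C\}=\{(p_j'(x'))_{j\ge1}:x'\in K'\}.\tag{5.1}
$$

With $p_0=1$, both families of polynomials satisfy the recursion

$$
\Delta p_j=2j(2j+m-2)\,p_{j-1}.\tag{5.2}
$$

Let $\mathcal F$ consist of $|x|^4,p_1,p_2,\dots$. To each $f\in\mathcal F$ attach the row of its $D=m(m+3)/2$ partial derivatives of orders one and two. Call $\Phi$ **non-degenerate** if some $D$ of these rows have a determinant $W(x)$ that is not the zero polynomial.

**Proposition 5.1.** *A non-degenerate distribution is determined.*

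*Proof.* Where $W\ne0$, the gradients of the members of $\mathcal F$ span $\mathbb R^m$. Since $\nabla|x|^4$ is a multiple of $\nabla p_1$, some map $P=(p_{j_1},\dots,p_{j_m})$ has Jacobian determinant not identically zero. Let $P'$ be the corresponding map for $\Phi'$.

By Sard's theorem we can choose $x_0$ in the interior of $C$ such that $W(x_0)\neq0$, the map $P$ is regular at $x_0$, and $P(x_0)$ is not a critical value of $P'$. This value has finitely many preimages under $P'$ in the compact set $K'$. The inverse function theorem and compactness now give an open ball $U\subset C$ about $x_0$, on which $W\neq0$, and finitely many analytic diffeomorphisms $T_1,\dots,T_l$ from $U$ onto open sets, with the following property: if $x\in U$, $x'\in K'$ and $P'(x')=P(x)$, then $x'=T_i(x)$ for some $i$.

By (5.1), the relatively closed sets

$$
\{x\in U:\ p_j'(T_ix)=p_j(x)\text{ for all }j\}\qquad(1\le i\le l)
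$$

cover $U$. One of them has an interior point, and by analyticity it is all of $U$. Call the corresponding map $T$. Then $p_j'\circ T=p_j$ on $U$ for all $j$, and in particular $|Tx|=|x|$.

Define $\tilde\Delta f=(\Delta(f\circ T^{-1}))\circ T$ on $U$. By (5.2) and the identity $\Delta|x|^4=4(m+2)|x|^2$, we have $\tilde\Delta f=\Delta f$ for every $f\in\mathcal F$. The operator $\tilde\Delta-\Delta$ involves only derivatives of orders one and two. Since $W\ne0$ on $U$, all its coefficients vanish.

The second-order coefficient matrix of $\tilde\Delta$ is $(\mathrm dT)^{-1}(\mathrm dT)^{-\mathsf T}$. Hence $\mathrm dT$ is orthogonal throughout $U$, and $T$ extends to an isometry of $\mathbb R^m$. The polynomial identities $p_j'\circ T=p_j$ now hold everywhere. Summing the exponential series gives

$$
\int\mathrm e^{-|Tx-y|^2}\,\mathrm d\Phi'(y)=\int\mathrm e^{-|x-y|^2}\,\mathrm d\Phi(y)\qquad(x\in\mathbb R^m).
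$$

Convolution with a Gaussian is injective, so $\Phi'$ is the image of $\Phi$ under $T$. ■

Degeneracy imposes an algebraic condition on the boundary. A **normal line** of $C$ is a line $\{y+s\nu:s\in\mathbb R\}$, where $y\in\partial C$ and $\nu\ne0$ is an outer normal to a supporting hyperplane at $y$.

**Lemma 5.2.** *If $\Phi$ is degenerate, there is a non-zero polynomial $Q(x,\xi)$, homogeneous of degree two in $\xi$, such that $Q(x,x)\equiv0$ and $Q(x,\nu)=0$ whenever $x$ lies on a normal line with direction $\nu$.*

*Proof.* The rows attached to $\mathcal F$ have rank less than $D$ over the field of rational functions. Clearing denominators, we obtain a non-zero operator

$$
L=\sum_{i,k}a_{ik}(x)\,\partial_i\partial_k+\sum_ib_i(x)\,\partial_i,
$$

with polynomial coefficients and $a_{ik}=a_{ki}$, that annihilates $\mathcal F$. If $L$ has order one, replace it by $L^2$. Then $Q(x,\xi)=\sum a_{ik}(x)\xi_i\xi_k$ is non-zero.

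Since $L|x|^2=Lp_1=0$, the product rule gives $0=L|x|^4=8Q(x,x)$.

The operator $L$ also annihilates $\int\mathrm e^{-t|x-y|^2}\,\mathrm d\Phi(y)=\sum_j(-t)^jp_j(x)/j!$. For fixed $x$, dividing the resulting identity by $4t^2$ gives

$$
\int\bigl(Q(x,x-y)+O(1/t)\bigr)\,\mathrm e^{-t|x-y|^2}\,\mathrm d\Phi(y)=0\quad\text{as }t\to\infty,
$$

where the error is uniform in $y\in C$. After normalization, the measures $\mathrm e^{-t|x-y|^2}\mathrm d\Phi(y)$ converge weakly to the point mass at the unique point $\pi(x)$ of $C$ nearest to $x$. Hence $Q(x,x-\pi(x))=0$.

On a normal line, $\pi(y+s\nu)=y$ for $s>0$. So the polynomial $s\mapsto Q(y+s\nu,\nu)$ vanishes for $s>0$, and therefore identically. ■

**Proposition 5.3.** *If $m=2$ and $\Phi$ is degenerate, then $C$ is a disc.*

*Proof.* Write the polynomial of lemma 5.2 as $Q=Q_{11}\xi_1^2+Q_{12}\xi_1\xi_2+Q_{22}\xi_2^2$. In this proof $x_1,x_2$ are the coordinates of $x$. The identity $Q(x,x)\equiv0$ shows that $x_2$ divides $Q_{11}$ and $x_1$ divides $Q_{22}$, and it then determines $Q_{12}$. We obtain

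$$
Q(x,\xi)=G(x)\,(x_1\xi_2-x_2\xi_1)\,(v(x)\cdot\xi),
$$

where $G$ is a non-zero polynomial and the polynomial vector field $v$ has coprime components. The zero set $Z$ of $v$ is finite, and $G$ vanishes identically on only finitely many lines.

Let $\mathcal L$ be the set of normal lines that miss the origin and on which $G$ is not identically zero. Along such a line, with direction $\nu$, we have $v\cdot\nu\equiv0$. Consequently *any two non-parallel lines of $\mathcal L$ meet in a point of $Z$*.

Put $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=(-\sin\theta,\cos\theta)$, and let $h(\theta)$ be the support function of $C$ in the direction $u_\theta$. Where $h$ is differentiable, the normal line with outer normal $u_\theta$ is $\{x:x\cdot u_\theta^\perp=\dot h(\theta)\}$.

If $h$ is constant, then $C$ is a disc. Otherwise, since $h$ is Lipschitz, $\dot h\ne0$ on a set of positive measure. So $\mathcal L$ contains infinitely many pairwise non-parallel lines. Fix one of them. The others meet it in the finite set $Z$, so infinitely many pass through a single point $a\ne0$. A line of $\mathcal L$ missing $a$ would meet these in infinitely many different points of $Z$, which is impossible. Hence all but finitely many normal lines of $C$ pass through $0$ or $a$.

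In particular $\partial C$ contains no segment, since a segment would give infinitely many parallel normal lines. Therefore $h$ is continuously differentiable, and by continuity

$$
\dot h(\theta)\in\{0,\ a\cdot u_\theta^\perp\}\quad\text{for every }\theta .
$$

On each of the two open half-circles where $a\cdot u_\theta^\perp\neq0$, one alternative must hold throughout. The integrals of $a\cdot u_\theta^\perp$ over these half-circles are $2|a|$ and $-2|a|$, whereas $\dot h$ has total integral zero. So the same alternative holds on both. Thus $h$ or $h-a\cdot u_\theta$ is constant, and $C$ is a disc. ■

**Proposition 5.4.** *If $C$ is a polytope in $\mathbb R^m$, $m\ge2$, then $\Phi$ is non-degenerate.*

*Proof.* Suppose that $Q$ is as in lemma 5.2. For a proper face $F$, let $N_F$ be the space of vectors orthogonal to $F$. Let $n_F(x)\in N_F$ be the displacement of $x$ from its orthogonal projection on the affine hull of $F$.

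The points $y+\nu$, with $y\in F$ and $\nu$ in the normal cone of $F$, fill a set with non-empty interior, and $n_F(y+\nu)=\nu$. Since $n_F$ is affine, it follows that

$$
Q(x,n_F(x))=0\quad\text{for all }x\in\mathbb R^m.\tag{5.3}
$$

We prove by induction on $c=\dim N_F$ that $Q(x,\cdot)$ vanishes on $N_F$. By continuity it is enough to do so for a dense set of $x$.

If $c=1$, then $n_F(x)$ spans $N_F$ for almost every $x$, and (5.3) suffices.

If $c=2$, then $F$ lies in two facets, whose normals give two distinct lines in $N_F$ on which $Q(x,\cdot)$ vanishes. For almost every $x$, equation (5.3) supplies a third line.

If $c\ge3$, then $F$ lies in at least three faces of dimension $\dim F+1$. Their normal spaces are distinct hyperplanes of $N_F$, on which $Q(x,\cdot)$ vanishes by induction.

A quadratic form that vanishes on three distinct hyperplanes is zero, which completes the induction. Taking $F$ to be a vertex gives $Q\equiv0$, a contradiction. ■

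**Theorem 5.5.** *Let $\Phi$ have a density $\phi$ that is continuous and positive on a convex body $C\subset\mathbb R^m$, $m\geq2$, and zero elsewhere. In each of the following cases the joint laws determine $\Phi$ up to isometry, among all compactly supported distributions with a density:*

(i) *$m=2$, and either $\phi$ is constant on $C$ or $C$ is not a disc;*

(ii) *$C$ is a polytope;*

(iii) *$\phi$ is constant on $C$, and $C$ belongs to a certain open dense subset of the convex bodies of unit volume, in the Hausdorff metric.*

*Proof.* Propositions 5.1, 5.3 and 5.4 give (ii), and give (i) except for the uniform distribution on a disc. In that case each $p_j$ is rotation invariant, so $p_j=F_j(p_1)$ for a polynomial $F_j$. By (5.1), $p_j'=F_j(p_1')$ on $K'$. As $K'$ has positive measure, this identity holds everywhere. Since $p_1'=p_1$, we get $p_j'=p_j$ for all $j$, and $\Phi'=\Phi$ as at the end of the proof of proposition 5.1.

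For (iii), take the bodies whose uniform distribution is non-degenerate. The coefficients of each determinant $W$ are polynomials in the central moments of $C$, and so depend continuously on $C$. This set is therefore open. It is dense because it contains the polytopes. ■

## 6. Discussion

### (a) Other statistics

Join two sample points when they are at most $r$ apart. The degree of $x_1$ in this random geometric graph is at least $k$ exactly when $d_{M,k}\le r$. The bodies of theorems 3.3 and 4.3 therefore have the same degree distribution at every radius and every sample size. Taking $M=2$ shows that they also have the same chord length distribution.

### (b) Where the shape is recorded

Take two non-congruent polytopes from theorem 3.3, or two of its plane bodies. Each $d_{M,k}$ has the same law for both, yet by theorem 5.5 the vector $(d_{M,1},\dots,d_{M,M-1})$ has different laws for some $M$. For these bodies the missing information lies entirely in the dependence between neighbours of different ranks. Theorem 4.4 shows that from dimension four onwards even this dependence can be insufficient.

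### (c) Open cases

We do not know whether the joint laws determine every convex body in $\mathbb R^3$. By lemma 5.2, the normal lines of a counterexample would have to satisfy a non-trivial polynomial equation that is quadratic in the direction. We also do not know whether infinite families of non-congruent convex bodies with the same moments exist for $m\le4$. Finally, all our alterations are local, so they leave open whether the moments determine a convex body among those with real-analytic boundary.

## References

Evans, D., Jones, A. J. & Schmidt, W. M. 2002 Asymptotic moments of near-neighbour distance distributions. *Proc. R. Soc. Lond.* A **458**, 2839–2849.

García-Pelayo, R. 2016 Pairs of subsets of regular polyhedra with the same distribution of distance. *Appl. Math. Sci.* **10**, 1285–1297.

Gordon, C. S. 2001 Isospectral deformations of metrics on spheres. *Invent. Math.* **145**, 317–331.

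Grünbaum, F. A. & Moore, C. C. 1995 The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Crystallogr.* A **51**, 310–323.

Keleti, T. & Kolountzakis, M. N. 2006 On the determination of sets by their triple correlation in finite cyclic groups. arXiv:math/0603415.

Liitiäinen, E., Lendasse, A. & Corona, F. 2010 A boundary corrected expansion of the moments of nearest neighbor distributions. *Random Struct. Algorithms* **37**, 223–247.

Mallows, C. L. & Clark, J. M. C. 1970 Linear-intercept distributions do not characterize plane sets. *J. Appl. Probab.* **7**, 240–244.

Mémoli, F. 2011 Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* **11**, 417–487.

Mémoli, F. & Needham, T. 2022 Distance distributions and inverse problems for metric measure spaces. *Stud. Appl. Math.* **149**, 943–1001. (arXiv:1810.09646.)

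O'Hara, J. 2026 Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288.

Percus, A. G. & Martin, O. C. 1998 Scaling universalities of $k$th nearest neighbor distances on closed manifolds. *Adv. Appl. Math.* **21**, 424–436.

Pozdnyakov, S. N. & Ceriotti, M. 2022 Incompleteness of graph neural networks for points clouds in three dimensions. *Mach. Learn. Sci. Technol.* **3**, 045020.

Thom, A. 2025 On planar sections of the dodecahedron. arXiv:2511.12773.

Waksman, P. 1985 Plane polygons and a conjecture of Blaschke's. *Adv. Appl. Probab.* **17**, 774–793.
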